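# Emulating Online Reinforcement Learning from Offline Data

Claude

*Autonomous unpublished manuscript*

## Summary

Fully offline reinforcement learning tries to dispense with the online interaction normally used to tune and validate policies. This paper shows that any such interaction ending in a finite decision can be replaced by logged transitions, provided the logs cover it and a moderately accurate world model is available. It also determines how much data the replacement takes.

## Contributions

1. Section 4 constructs an offline emulator for any adaptive online procedure with finitely many decisions, and Section 5.1 bounds its error in every MDP. A world model accurate to the fourth-root rate suffices.

   **Context:** Replay methods need recurring states or pay exponentially in the horizon (Mandel et al., 2016). Fourth-root conditions are known for particular smooth targets, such as the value of a fixed policy (Kallus & Uehara, 2020).

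2. Section 5.3 gives matching upper and lower bounds on the sample complexity of emulation. For long procedures, the size of the model class drops out of the leading term.

   **Context:** The rollout analysis of Fellows et al. (2025) pays the model dimension multiplicatively.

3. Section 5.3 also proves that every method which generates synthetic experience must pay this multiplicative factor in the worst case.

   **Context:** Tang et al. (2022) formulate offline learner simulation as the task of generating such experience.

## Abstract

Offline reinforcement learning pipelines usually contain an online stage that tunes hyperparameters or approves a policy. We ask when this stage can be removed without changing its outcome. Given any adaptive online procedure with finitely many decisions, we construct a fully offline procedure whose decision has nearly the same distribution. It combines a world model with $(1+o(1))B$ logged transitions, where $B$ is the dataset size at which the logs visit every region as often as the procedure would. The error bound holds in every MDP, including those with continuous states, and assumes no model class. For episodes of length $H$ and a fixed number of decisions, it vanishes when the world model has $L^4$ error $o((HB)^{-1/4})$. This threshold is optimal, and rollouts require error $o(B^{-1/2})$. For classes of $e^d$ models whose errors have kurtosis $\kappa$, the sample complexity of emulation is $\Theta(B+d\min\{\sqrt{\kappa HB},B\})$. Simulating the experience itself takes $\Theta(dB)$ transitions when $d\gtrsim\log B$.

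## 1 Introduction

Fellows et al. (2025) identify two reasons why offline RL still depends on online interaction. **Issue I is choosing hyperparameters. Issue II is predicting the value of the learned policy.** Their methods, SOReL and TOReL, address both with rollouts in a learned world model. Their experiments count the online samples that a bandit tuner needs to catch up.

Both issues are instances of one question: **can offline data reproduce the decision that an online procedure would have reached, and how much data does this take?** A positive answer transfers the guarantees of any online tuner, evaluator or safety test to the offline setting.

There are two established approaches. *Replay* feeds real transitions to the procedure, but with continuous states the requested state is almost never in the dataset. *Rollouts* are always available, but their errors accumulate. For a $d$-dimensional model fitted to $N$ transitions, the squared distance between real and simulated runs is of order $dB/N$. Here $B$ is the length of the run, adjusted for coverage. So rollouts need not be faithful even when the logs contain several times more experience than the run would collect.

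We show that the factor $d$ disappears if one reproduces the *decision* without reproducing the experience. We call this **emulation**. The results are as follows, for a fixed number of decisions and bounded kurtosis.

| Goal | World-model error tolerated | Transitions needed for $e^d$ models |
|---|---|---|
| Simulate the experience | $o(B^{-1/2})$ | $\Theta(dB)$ |
| Emulate the decision | $o((HB)^{-1/4})$ | $\Theta(B+d\sqrt{HB})$ |

Between the two error thresholds, the real run can be exponentially unlikely under the model, so a single first-order correction to the whole run does not suffice. Our emulator replaces the episodes one at a time, starting from the last, by clipped doubly robust corrections. The bias of each replacement depends on how strongly that episode influences the decision. An entropy argument shows that these influences cannot all be large. No smoothness or stability of the online procedure is needed.

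## 2 Preliminaries

The letter $c$ denotes a positive universal constant that may change between lines, and $\asymp$ denotes equality up to such constants. All spaces are standard Borel. We write $\mathcal P([K])$ for the distributions on $\{1,\dots,K\}$ and $\|\cdot\|$ for the total mass of a signed measure, so that $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$.

For distributions with densities $p,q$ and for $k\in\{2,4\}$, let
$$D_k(P,Q):=\int\frac{|p-q|^k}{\max(p,q)^{k-1}}.$$
Then $D_2^2/2\le D_4\le D_2\le2$. Also $D_2\le4\int(\sqrt p-\sqrt q)^2\le4\,\mathrm{KL}(P\Vert Q)$.

### 2.1 Offline Data and Online Pipelines

A transition is $z=(x,y)$, with $x=(s,a)$ and $y=(r,s')$. The true MDP draws $y\sim P^\star(x)$. The initial distribution is known; an unknown one can be treated as a transition from a dummy state. The dataset $\mathcal D_N$ contains $N$ independent transitions with law $\mu\otimes P^\star$.

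A **world model** $(\hat\mu,\hat P)$ is any estimate of $(\mu,P^\star)$. If $\mu$ is known, we take $\hat\mu=\mu$. The world model and any candidate policies are trained on a separate split and treated as fixed.

A **pipeline** runs $m$ episodes of length $H$. Episode $\tau_k$ follows a possibly history-dependent policy $\pi_k$, chosen using $\tau_{<k}$. The pipeline then draws its decision from a distribution $f(\tau_{1:m})\in\mathcal P([K])$, where $K\ge2$. Early stopping is represented by empty episodes. Internal randomness is handled by conditioning on the seed.

### 2.2 Coverage

Let $\hat\nu^\pi(E)$ be the expected number of steps with $x_t\in E$ during one episode of $\pi$ in the model $\hat P$. A pipeline is **$B$-covered** if, along every run,
$$\sum_{k=1}^m\hat\nu^{\pi_k}\le B\hat\mu. \tag{1}$$
If every policy has concentrability at most $C$ in the model, then $B=CHm$ suffices. A pipeline that spreads its episodes over different regions can have a much smaller $B$.

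Condition (1) involves only the pipeline and the world model. Any pipeline can be made $B$-covered by stopping it just before (1) would fail. This adds to the bounds below the probability that the real run is stopped.

## 3 Related Work

### 3.1 Off-Policy Evaluation and Replay

Off-policy evaluation is the usual tool for offline tuning (Paine et al., 2020), and selecting among evaluators is an active problem (van der Laan et al., 2026). Doubly robust estimation of a policy's value tolerates nuisance errors of order $o(N^{-1/4})$ (Chernozhukov et al., 2018; Kallus & Uehara, 2020). Our single-episode correction comes from this literature. Here, however, the target is the decision distribution of an arbitrary adaptive procedure whose length is comparable to $N$.

Replay evaluates learning algorithms in contextual bandits (Li et al., 2011), where Dudík et al. (2012) combine it with double robustness. The MDP methods of Mandel et al. (2016) either match states exactly or reject whole episodes. Tang et al. (2022) match learned discrete latent states. We need neither recurring states nor logged trajectories.

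### 3.2 Model-Based Offline Tuning

Wang et al. (2022), Fellows et al. (2025) and Coblin et al. (2026) tune in a learned simulator. Fellows et al. control rollout error through the posterior information loss (PIL), an expected KL divergence. Proposition 1 below is the corresponding Hellinger bound, which is known (see Foster et al., 2024).

### 3.3 Comparison of Experiments

Emulation is a comparison of experiments restricted to $K$ decisions (Le Cam, 1964; Torgersen, 1991). Classical equivalence theorems use smoothness (Nussbaum, 1996) and can fail without it (Brown & Zhang, 1998). Hirano & Porter (2023) treat adaptive experiments in parametric limits. Axelrod et al. (2020) show that generating samples can be easier than learning their distribution.

Our replacement argument is a dual form of Lindeberg's method with a soft maximum (Chatterjee, 2005). The random-sign alternatives in our lower bounds follow a standard device from functional estimation (Robins et al., 2009; Balakrishnan et al., 2023).

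## 4 Offline Emulation

Fix a slack parameter $\alpha\in(0,1]$. Set $\epsilon:=\alpha/50$, and let $\mathrm{cl}$ denote clipping to $[-\epsilon,\epsilon]$.

### 4.1 Replacing One Episode

Fix a policy $\pi$, and let $Q$ be the law of its episode in the model. Write $\nu:=\hat\nu^\pi$ and $w:=(1+\alpha)\,d\nu/d\hat\mu$.

We replace the episode by a **block** of logged transitions, which is a Poisson process with intensity $w\mu\otimes P^\star$. If the model were exact, this intensity would be $(1+\alpha)\nu\otimes\hat P$. Call the corresponding law $Q'$.

For $R\in L^2(Q)$, define the influence function $\phi_R$ by requiring, for all bounded $g$,
$$\int g\,\phi_R\,d(\nu\otimes\hat P)=\mathbb E_Q\Big[R\sum_t\big(g(z_t)-\hat Pg(x_t)\big)\Big], \tag{2}$$
where $\hat Pg(x)$ is the mean of $g(x,y)$ under $y\sim\hat P(x)$. Set
$$\mathcal TR:=\frac1{1+\alpha}\sum_{z\in\text{block}}\phi_R(z).$$
When $R$ is the return, $\mathcal TR$ is the usual doubly robust correction.

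Now let $f(\tau)\in\mathcal P([K])$ be a decision rule, and put $\bar f:=\mathbb E_Qf$. For each $i$ with $\bar f_i>0$, define
$$R_i:=\frac{f_i}{\bar f_i}-1,\qquad Y_i:=\mathcal T\,\mathrm{cl}(R_i),\qquad G_i:=\mathrm{cl}(Y_i)-\mathbb E_{Q'}\mathrm{cl}(Y_i),$$
$$f'_i:=\bar f_i\Big(1+G_i-\sum_l\bar f_lG_l\Big). \tag{3}$$
The other coordinates of $f'$ are zero. Since $|G_i|\le2\epsilon$, we always have $f'\in\mathcal P([K])$. The rule $f'$ depends on the block and no longer on the episode.

### 4.2 Replacing All Episodes

**Algorithm 1 (emulator).**

1. Draw $N'\sim\mathrm{Poisson}((1+\alpha)B)$. If $N'>N$, return any decision. Otherwise give the first $N'$ transitions independent uniform marks in $[0,(1+\alpha)B]$.
2. For each history $\tau_{<k}$, let $w_k$ be the weight $w$ of the policy $\pi_k$, and put $\ell_k:=w_1+\dots+w_k$, with $\ell_0=0$. Block $k$ consists of the transitions whose mark lies in $(\ell_{k-1}(x),\ell_k(x)]$.
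3. Set $f^{(m)}:=f$. For $k=m,\dots,1$, obtain $f^{(k-1)}(\tau_{<k})$ by applying (3), with block $k$, to the rule $\tau\mapsto f^{(k)}(\tau_{<k},\tau)$.
4. Return a draw from $f^{(0)}$.

By (1), we can modify the weights on $\hat\mu$-null sets so that $\ell_m\le(1+\alpha)B$ everywhere. The functions $w_k$ and $\phi_R$ are Radon–Nikodym derivatives of kernels, so we can take finite, jointly measurable versions. Every expectation in the algorithm is taken in the world model.

## 5 Error Analysis

We first bound the error of Algorithm 1, then relate the bound to the PIL, and finally establish optimality. Proofs are in Appendix A.

### 5.1 The Fourth-Order Information Loss

Define the second-order and fourth-order losses of the world model:
$$\mathcal I:=\int D_2\big(P^\star(x),\hat P(x)\big)\,d\hat\mu,\qquad \mathcal J:=\int D_4\big(P^\star(x),\hat P(x)\big)\,d\hat\mu+D_4(\mu,\hat\mu).$$

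**Proposition 1.** *The transcripts of a $B$-covered pipeline in $P^\star$ and in $\hat P$ are within $c\sqrt{B\mathcal I}$ in total variation.*

The **emulation error** of an offline procedure is the total variation distance between the law of its output and the law of the pipeline's decision in $P^\star$. The former law includes the randomness of the dataset.

**Theorem 1.** *Consider a $B$-covered pipeline with $K$ decisions, and let $N\ge(1+2\alpha)B$. For every $P^\star$ and every $\mu$, the emulation error of Algorithm 1 is at most*
$$c\left(\frac{HB\,\mathcal J\log^3K}{\alpha^5}\right)^{1/4}+e^{-\alpha^2B/5}.$$

The bound holds environment by environment, so instance-dependent guarantees transfer. For **Issue I**, suppose an online tuner finds a good configuration with probability $1-\delta$ in the true MDP. Its emulator does so with probability at least $1-\delta$ minus the bound.

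For **Issue II**, take the pipeline that averages $m$ returns and rounds the result to a finite grid. Its emulator has nearly the sampling distribution of online Monte Carlo evaluation. This includes recurrent policies, although the data are isolated transitions.

### 5.2 Gaussian World Models

Let $\hat\mu=\mu$, $P^\star(x)=\mathcal N(F^\star(x),\Sigma(x))$ and $\hat P(x)=\mathcal N(\hat F(x),\Sigma(x))$. Write $b:=\Sigma^{-1/2}(F^\star-\hat F)$ for the whitened error. Then
$$\mathcal I\asymp\mathbb E_\mu\min(1,|b|^2),\qquad\mathcal J\asymp\mathbb E_\mu\min(1,|b|^4).$$
The upper bounds follow from $|p-q|/\max(p,q)\le|\log(p/q)|$. The lower bounds follow from $D_k\ge\|P-Q\|^k/2^{k-1}$. This gives the two error thresholds in Section 1. Up to constants, $\mathcal J/\mathcal I^2$ is the kurtosis of the clipped model error across the data.

Suppose now that $\hat P$ is a posterior draw and that $\mathcal J\le\kappa\mathcal I^2$ for every draw. With the PIL evaluated under $\mu$, Jensen's inequality gives
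$$\text{rollout error}\le c\,B^{1/2}\sqrt{\mathrm{PIL}},\qquad \text{emulation error}\le c\,(\kappa HB\log^3K)^{1/4}\sqrt{\mathrm{PIL}}+e^{-B/5},$$
where $\alpha=1$. At the parametric rate $\mathrm{PIL}\asymp d/N$ with $N\asymp B$, the first bound never tends to zero, while the second does.

### 5.3 Sample Complexity of Emulation and Simulation

A **$(B,H,d,\kappa)$-problem** consists of a known $\mu$, a known class $\{P_\theta\}$ of at most $e^d$ kernels containing $P^\star$, and a pipeline of horizon $H$. The pipeline is $B$-covered in each model $(\mu,P_\theta)$, and every pair of kernels satisfies
$$\mathbb E_\mu D_4(P_\theta,P_{\theta'})\le\kappa\,\big(\mathbb E_\mu D_2(P_\theta,P_{\theta'})\big)^2.$$

Let $N_{\rm emu}$ be the least $N$ such that every such problem with $K=2$ admits an offline procedure with emulation error at most $1/10$ for all $\theta$. This count includes the data used to fit the world model. Define $N_{\rm sim}$ likewise, with the entire transcript in place of the decision. Below, $c_0$ is a sufficiently large universal constant.

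**Theorem 2.** *If $H\ge2$ and $d,\kappa,B/H\ge c_0$, then*
$$N_{\rm emu}\asymp B+d\min\{\sqrt{\kappa HB},\,B\}.$$
*For any $K$ and $n$, a total of $n+\lceil(1+2\alpha)B\rceil$ transitions gives emulation error at most*
$$c\left(\frac{\kappa HBd^2\log^3K}{\alpha^5n^2}\right)^{1/4}+e^{-\alpha^2B/5}. \tag{4}$$

Thus $(1+o(1))B$ transitions suffice once $B\gg\kappa Hd^2\log^3K$. At the other extreme, $\kappa\ge B/H$ allows the model's errors to concentrate on rare states, and rollouts are then optimal.

**Theorem 3.** *If in addition $d\ge c_0\log B$, then $N_{\rm sim}\asymp dB$.*

The lower bound covers every simulator, including those that mix real and generated transitions. For $\kappa Hd^2\le B\le e^{d/c_0}$, simulation therefore needs $\Theta(d)$ times as much data as emulation.

The same constructions show that each requirement of Theorem 1 is needed.

**Proposition 2.** *No offline method guarantees vanishing emulation error as $B/H\to\infty$ under any one of the following conditions, even when $\hat\mu=\mu$:*

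1. *$N\le(1-\alpha)B$ for a fixed $\alpha\in(0,1)$, with $K=2$ and $HB\mathcal J\to0$.*
2. *$HB\mathcal J\le c_0$, with $K=2$, $H\ge2$ and $N$ arbitrarily large.*
3. *$HB\mathcal J\log^sK\to0$ for a fixed $s<1$, with $N\ge3B$.*

Appendix A.5 extends Theorem 1 to Gaussian models in which policies leave the support of the data.

## 6 Conclusion

Under coverage and a fourth-root accuracy condition, an online stage that ends in a finite decision can be replaced by logged transitions. Asymptotically, it is enough for the logs to visit each region as often as that stage would. A faithful simulator can be more expensive by the full dimension of the model class.

These results are statistical. Algorithm 1 recurses over pipeline histories and takes exponential time in general. The theorem does not certify that $\mathcal J$ is small, and, like KL-based bounds, it is uninformative for inexact models of deterministic dynamics. The optimal power of $\log K$ lies between one and three, and we do not claim optimal dependence on the target error.

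# Supplementary Materials

## A Proofs

### A.1 Linearising Episodes and Blocks

We begin by removing large likelihood ratios.

**Lemma 1.** *Let $P,Q$ have densities $p,q$. Put $\rho:=\int(p-2q)_+$ and $\delta:=\min(p/q,2)-1+\rho$, with $\delta:=0$ where $q=0$. Then $-1\le\delta\le2$ and $\mathbb E_Q\delta=0$. For $k\in\{2,4\}$,*
$$\|P-(1+\delta)Q\|\le cD_k(P,Q),\qquad\mathbb E_Q\delta^k\le cD_k(P,Q).$$

*Proof.* We have $0\le\rho\le1$ and $(1+\delta)q=\min(p,2q)+\rho q$. This gives the range, the mean, and $\|P-(1+\delta)Q\|\le2\rho$.

Where $p>2q$, both $q$ and $p-2q$ are at most $p-q\le2^{k-1}(p-q)^k/p^{k-1}$. Where $p\le2q$, we have $q|p/q-1|^k\le2^{k-1}|p-q|^k/\max(p,q)^{k-1}$. Hence $\rho$ and $\mathbb E_Q|\min(p/q,2)-1|^k$ are both at most $2^{k-1}D_k$. Finally, $\rho^k\le\rho$. ∎

From now on, $\delta(x,\cdot)$ is this residual for $(P^\star(x),\hat P(x))$, and $\delta_0$ is the residual for $(\mu,\hat\mu)$. We write $j(x):=D_4(P^\star(x),\hat P(x))$.

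The next lemma uses the Burkholder–Davis–Gundy inequality: a càdlàg martingale started at zero, with quadratic variation $[S]$, satisfies $\mathbb E\sup_tS_t^4\le c\,\mathbb E[S]^2$. Discrete time is included by taking piecewise constant paths.

**Lemma 2.** *Let $(S_t)_{t\le1}$ be a finite-variation martingale with $S_0=0$, jumps in $[-1,8]$, and $\zeta:=\mathbb E([S]_1^2)<\infty$. Let $d\Lambda_t=\Lambda_{t-}dS_t$ with $\Lambda_0=1$, and let $\sigma:=\inf\{t:\Lambda_t>2\}$. Then*
$$\mathbb ES_1^4+\mathbb E(\Lambda_{\sigma\wedge1}-1-S_1)^2+\mathbb E[\Lambda_\sigma;\sigma\le1]\le c\zeta.$$

*Proof.* For $t\le\sigma$ we have $0\le\Lambda_{t-}\le2$, so $[\Lambda]_{\sigma\wedge1}\le4[S]_1$. Put $M:=\sup_t|\Lambda_{\sigma\wedge t}-1|$. The inequality above gives $\mathbb ES_1^4+\mathbb EM^4\le c\zeta$.

On $\{\sigma\le1\}$ we have $M\ge1$ and $\Lambda_\sigma\le18$, which bounds the third term. For the second term,
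$$\Lambda_{\sigma\wedge1}-1-S_1=\int_0^1(\mathbf 1\{t\le\sigma\}\Lambda_{t-}-1)\,dS_t.$$
The integrand is predictable and bounded in absolute value by $M$. The second moment is therefore at most $\mathbb E(M^2[S]_1)\le c\zeta$, by Cauchy–Schwarz. ∎

Call a triple $(P,Q,S)$ **$\xi$-linear** if $\mathbb E_QS=0$ and there is a function $W$ with
$$\mathbb E_QS^4\le\xi,\qquad\mathbb E_QW^2\le\xi,\qquad\|P-(1+S+W)Q\|\le\xi.$$

**Lemma 3.** *In the setting of Section 4.1, let $P$ and $P'$ be the true laws of the episode and the block. For a sufficiently large $c$, set*
$$\xi:=c\Big(H\int(j+\delta_0^4)\,d\nu+\int w\,d\big|\mu-(1+\delta_0)\hat\mu\big|\Big). \tag{5}$$
*There exist $S,S'$ such that $(P,Q,S)$ and $(P',Q',S')$ are $\xi$-linear and, for every $R\in L^2(Q)$,*
$$\mathbb E_{Q'}(\mathcal TR)^2\le\frac{\mathbb E_QR^2}{1+\alpha},\qquad \big|\mathbb E_{Q'}[S'\,\mathcal TR]-\mathbb E_Q[SR]\big|\le\sqrt{\xi\,\mathbb E_QR^2}. \tag{6}$$

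*Proof. The episode.* Let $S:=\sum_t\delta(z_t)$, whose partial sums form a $Q$-martingale. By Cauchy–Schwarz and Lemma 1, $\zeta\le cH\int j\,d\nu$. Here $\Lambda$ is the running product of $1+\delta(z_t)$. Take $W:=\Lambda_{\sigma\wedge H}-1-S$. Lemma 2 gives the required moment bounds.

The measure $P^\circ:=\Lambda_{\sigma\wedge H}Q$ describes an episode that uses the kernel $(1+\delta)\hat P$ up to and including step $\sigma$, and $\hat P$ afterwards. Couple it with the true episode step by step. Since $\Lambda_{t-1}\le2$ for $t\le\sigma$,
$$\mathrm{TV}(P,P^\circ)\le P^\circ(\sigma\le H)+c\sum_t\mathbb E_Q\big[\mathbf 1\{t\le\sigma\}\Lambda_{t-1}\,j(x_t)\big]\le cH\int j\,d\nu. \tag{7}$$

*The block.* Let $\lambda:=(1+\alpha)\nu\otimes\hat P$, which has mass at most $2H$. Put $\delta':=(1+\delta_0)(1+\delta)-1\in[-1,8]$ and
$$S':=\sum_{z\in\text{block}}\delta'(z)-\int\delta'\,d\lambda.$$
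Give the points independent uniform times in $[0,1]$. Then $S'$ is the terminal value of a compensated Poisson martingale, with
$$\zeta=\int\delta'^4d\lambda+\Big(\int\delta'^2d\lambda\Big)^2\le(1+2H)\int\delta'^4d\lambda\le cH\int(j+\delta_0^4)\,d\nu.$$

Its exponential $\Lambda_1=e^{-\int\delta'd\lambda}\prod_z(1+\delta'(z))$ is the density under $Q'$ of the Poisson process with intensity $(1+\delta')\lambda$. The martingale property gives
$$\mathbb E|\Lambda_1-\Lambda_{\sigma\wedge1}|\le2\,\mathbb E[\Lambda_\sigma;\sigma\le1]\le c\zeta.$$
The total variation distance between two Poisson processes is at most the norm of the difference of their intensities. By Lemma 1,
$$\|w\mu\otimes P^\star-(1+\delta')\lambda\|\le\int w\,d|\mu-(1+\delta_0)\hat\mu|+c\int j\,d\nu.$$
So $(P',Q',S')$ is $\xi$-linear, with $W'$ the conditional expectation of $\Lambda_{\sigma\wedge1}-1-S'$ given the block.

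*The correction.* The sum in (2) is a sum of martingale differences, with second moment at most $\int g^2d(\nu\otimes\hat P)$. By the Riesz representation theorem, $\phi_R$ exists and $\int\phi_R^2\,d(\nu\otimes\hat P)\le\mathbb E_QR^2$. Taking $g$ to depend only on $x$ shows that $\hat P\phi_R=0$ almost everywhere. The Poisson variance formula now gives the first part of (6).

The Poisson covariance formula, followed by (2) with $g=\delta$, gives
$$\mathbb E_{Q'}[S'\,\mathcal TR]=\int\delta'\phi_R\,d(\nu\otimes\hat P)=\mathbb E_Q[SR]+\int\delta_0\delta\,\phi_R\,d(\nu\otimes\hat P).$$
Bound the last integral using Cauchy–Schwarz and $2\delta_0^2\delta^2\le\delta_0^4+\delta^4$. ∎

**Proof of Proposition 1.** Let $Q$ be the law of the whole transcript in the model. Let $\Lambda^\circ$ be the product of $1+\delta(z_t)$ over the transcript, stopped when it first exceeds $2$. Orthogonality of martingale increments, Lemma 1 with $k=2$, and (1) give $\mathbb E_Q(\Lambda^\circ-1)^2\le cB\mathcal I$.

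Thus $\mathrm{TV}(\Lambda^\circ Q,Q)\le c\sqrt{B\mathcal I}$, and stopping has probability at most $cB\mathcal I$ under $\Lambda^\circ Q$. The coupling in (7), with $D_2$ in place of $j$, puts the real transcript within $cB\mathcal I$ of $\Lambda^\circ Q$. The claim follows because total variation is at most one. ∎

### A.2 Proof of Theorem 1

Fix $u\in[0,1]^K$ and $\beta\ge\log(eK)$. On $\mathcal P([K])$, define the potential
$$\Phi(f):=\sum_iu_if_i+\frac1\beta\sum_if_i\log\frac1{f_i}\in[0,2].$$
The central step is that a replacement can only lower this potential slightly.

**Lemma 4.** *Suppose $(P,Q,S)$ and $(P',Q',S')$ are $\xi$-linear and (6) holds. For every rule $f$, the rule $f'$ in (3) satisfies*
$$\mathbb E_{P'}\Phi(f')\ge\mathbb E_P\Phi(f)-c\beta^3\alpha^{-5}\xi.$$

*Proof. Step 1: expanding the potential.* Let $\mathbb E$ average over independent $i\sim\bar f$ and $\tau\sim Q$. Let $\mathbb E'$ do the same with a block drawn from $Q'$. We suppress the index $i$. Define
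$$v_i:=u_i+\beta^{-1}\log(1/\bar f_i)-\Phi(\bar f),\qquad\psi(t):=(1+t)\log(1+t)-t.$$
Note that $\sum_i\bar f_iv_i=0$. Put $R'_i:=G_i-\sum_l\bar f_lG_l$. Direct expansion gives
$$\Phi(f)-\Phi(\bar f)=\sum_i\bar f_i\Big(v_iR_i-\frac{\psi(R_i)}\beta\Big)\quad Q\text{-a.s.},$$
$$\Phi(f')-\Phi(\bar f)=\sum_i\bar f_i\Big(v_iG_i-\frac{\psi(R'_i)}\beta\Big).$$

For any $p\in\mathcal P([K])$, the event $\log(1/p_i)>\log K+t$ has $p$-probability at most $e^{-t}$. Consequently
$$\sum_ip_i\big(2+\beta^{-1}\log(1/p_i)\big)^4\le c, \tag{8}$$
and in particular $\mathbb Ev^4\le c$.

Let $Z:=S\mathbf 1\{|S|\le\epsilon\}+W\mathbf 1\{|W|\le\epsilon\}$. By $\xi$-linearity,
$$|Z|\le2\epsilon,\quad\mathbb EZ^4\le c\xi,\quad\mathbb E(Z-S)^2\le c\xi\epsilon^{-2},\quad\|P-(1+Z)Q\|\le c\xi\epsilon^{-3}. \tag{9}$$
Define $Z'$ likewise from $S',W'$. Finally, set
$$\Gamma:=\mathbb E\psi(R),\qquad \mathsf r:=\epsilon^{-1/2}\Gamma^{3/4}\xi^{1/4}+\epsilon^{-1}\sqrt{\Gamma\xi}+\epsilon^{-3}\xi.$$
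Here $\Gamma\le\log K$ is the mutual information, in the model, between the episode and the decision.

*Step 2: the online side.* The difference $\Phi(f)-\Phi(\bar f)$ is bounded by $2$, and $\mathbb E_QR_i=0$. So (9) gives
$$\mathbb E_P\Phi(f)-\Phi(\bar f)\le\mathbb E[ZvR]-(1-2\epsilon)\Gamma/\beta+c\mathsf r.$$

We next replace $R$ by $\tilde R:=\mathrm{cl}(R)$. Put $\omega:=\max(1,1+R)$ and $V:=2+\beta^{-1}\log(1/(\omega\bar f_i))$, so that $|v|\le V+\beta^{-1}\log\omega$. Since $\omega\bar f_i=\max(f_i,\bar f_i)$, applying (8) to both $f$ and $\bar f$ gives $\mathbb E[Z^4V^4\omega]\le c\xi$.

From $\psi''(t)=1/(1+t)$, and from $\log(1+t)\ge2t/(2+t)$ for $t\ge0$, we obtain
$$\psi(R)\ge R^2/(2\omega),\qquad|R|\log\omega\le2\psi(R).$$
Where $|R|>\epsilon$ we have $|R|/\omega\ge\epsilon/2$, and hence
$$R^4=(R^2/\omega)^3\,\omega\,(\omega/R)^2\le32\,\epsilon^{-2}\psi(R)^3\omega.$$
Elsewhere $R=\tilde R$. Hölder's inequality therefore yields
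$$\mathbb E\big[|Zv|\,|R-\tilde R|\big]\le c\epsilon^{-1/2}\Gamma^{3/4}\big(\mathbb E[Z^4V^4\omega]\big)^{1/4}+\frac{4\epsilon\Gamma}\beta\le c\mathsf r+\frac{4\epsilon\Gamma}\beta.$$

Also $\psi(R)\ge\psi(\tilde R)$, so $\mathbb E\tilde R^2\le2(1+\epsilon)\Gamma$. By Cauchy–Schwarz and (9), replacing $Z$ by $S$ in $\mathbb E[Zv\tilde R]$ costs at most $c\mathsf r$. Thus
$$\mathbb E_P\Phi(f)-\Phi(\bar f)\le\mathbb E[Sv\tilde R]-(1-6\epsilon)\Gamma/\beta+c\mathsf r. \tag{10}$$

*Step 3: the offline side.* Centring and clipping reduce second moments. Hence, by (6),
$$\mathbb E'R'^2\le\mathbb E'G^2\le\mathbb E'Y^2\le\frac{2(1+\epsilon)\Gamma}{1+\alpha}.$$
Since $|R'|\le4\epsilon$, we have $\psi(R')\le R'^2/(2(1-4\epsilon))$. Since $\alpha=50\epsilon\le1$,
$$\frac{(1+2\epsilon)(1+\epsilon)}{(1-4\epsilon)(1+\alpha)}\le(1+8\epsilon)(1-25\epsilon)\le1-17\epsilon.$$
Using (9) for $Z'$, together with $\mathbb E_{Q'}G_i=0$, we get
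$$\mathbb E_{P'}\Phi(f')-\Phi(\bar f)\ge\mathbb E'[Z'vG]-(1-17\epsilon)\Gamma/\beta-c\mathsf r.$$

We make three substitutions in the first term, each costing at most $c\mathsf r$.

- Replace $Z'$ by $S'$, using Cauchy–Schwarz. Since $S'$ has mean zero, the result equals $\mathbb E'[S'v\,\mathrm{cl}(Y)]$.
- Replace $\mathrm{cl}(Y)$ by $Y$, using $|Y-\mathrm{cl}(Y)|\le\epsilon^{-1/2}|Y|^{3/2}$, the bound $\mathbb E'[S'^4v^4]\le c\xi$, and Hölder's inequality.
- Replace $\mathbb E'[S'vY]$ by $\mathbb E[Sv\tilde R]$, using (6) for each $i$ and then Cauchy–Schwarz over $i$.

Therefore
$$\mathbb E_{P'}\Phi(f')-\Phi(\bar f)\ge\mathbb E[Sv\tilde R]-(1-17\epsilon)\Gamma/\beta-c\mathsf r. \tag{11}$$

*Step 4: absorbing the bias.* Subtracting (10) from (11) gives
$$\mathbb E_{P'}\Phi(f')-\mathbb E_P\Phi(f)\ge11\epsilon\Gamma/\beta-c\mathsf r.$$
The first two terms of $\mathsf r$ can be written as
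$$(\epsilon\Gamma/\beta)^{3/4}(\beta^3\epsilon^{-5}\xi)^{1/4}\qquad\text{and}\qquad(\epsilon\Gamma/\beta)^{1/2}(\beta\epsilon^{-3}\xi)^{1/2}.$$
By Young's inequality, $c\mathsf r\le11\epsilon\Gamma/\beta+c'\beta^3\epsilon^{-5}\xi$ for a universal $c'$. ∎

**Proof of Theorem 1.** The Poisson tail bound gives $\mathbb P(N'>N)\le e^{-\alpha^2B/5}$. At this cost, we may treat the marked data as a Poisson process with intensity $\mu\otimes P^\star\otimes\mathrm{Leb}$.

For the analysis only, draw a real run $\tau_{1:m}$ independently of the data. Set $U_k:=\mathbb E\,\Phi(f^{(k)}(\tau_{1:k}))$.

The level $\ell_k$ is determined by $\tau_{<k}$. By backward induction, $f^{(k)}(\tau_{1:k})$ uses only transitions marked above $\ell_k$. Condition on $\tau_{<k}$ and on those transitions. The rule $f^{(k)}(\tau_{<k},\cdot)$ is then fixed, and $\tau_k$ has the true episode law. Block $k$ has the true block law, because a Poisson process is independent on disjoint sets.

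Lemmas 3 and 4 therefore give
$$U_{k-1}\ge U_k-c\beta^3\alpha^{-5}\,\mathbb E\xi_k,$$
where $\xi_k$ is (5) for the policy $\pi_k$. By (1), the bound $\sum_kw_k\le2B$, and Lemma 1, we have $\sum_k\xi_k\le cHB\mathcal J$ on every run.

Write $\Xi:=\alpha^{-5}HB\mathcal J$. Summing over $k$, and using that entropy lies in $[0,\log K]$,
$$\mathbb E\langle u,f(\tau_{1:m})\rangle-\mathbb E\langle u,f^{(0)}\rangle\le\frac{\log K}\beta+c\beta^3\Xi.$$
The algorithm depends on neither $u$ nor $\beta$. Maximising the left side over $u$ gives the total variation distance.

If $0<\Xi\log^3(eK)\le1$, take $\beta=(\log(eK)/\Xi)^{1/4}$, which is at least $\log(eK)$. If $\Xi=0$, let $\beta\to\infty$. In the remaining case the stated bound is trivial. ∎

### A.3 Proof of Theorem 2

**Upper bounds.** Fit $\hat P$ by maximum likelihood on $n$ transitions. Let $h_\theta^2$ be the $\mu$-average of $\int(\sqrt{p_\theta}-\sqrt{p^\star})^2$. Markov's inequality, applied to the square root of the likelihood ratio, gives $\mathbb P(\hat\theta=\theta)\le e^{-nh_\theta^2/2}$. Hence $\mathbb P(h^2_{\hat\theta}\ge t)\le e^{d-nt/2}$, and so
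$$\mathbb E\mathcal I\le8(d+1)/n,\qquad\mathbb E\mathcal J^{1/4}\le\kappa^{1/4}\sqrt{8(d+1)/n}.$$

Applying Theorem 1 to the remaining data proves (4). With $\alpha=1$, this gives $N_{\rm emu}\le c(B+d\sqrt{\kappa HB})$. Proposition 1 gives $N_{\rm emu}\le N_{\rm sim}\le cdB$.

**The hard instances.** All our lower bounds use one action, a state that stays fixed during each episode, and rewards in $\{-1,1\}$. We take $\mu$ equal to the initial distribution. Put $m:=\lfloor B/H\rfloor$ and $T:=mH\ge B/2$. Every pipeline with $m$ episodes is then $B$-covered.

Mean rewards lie in $\{0,\pm\eta\}$. In each construction, two given kernels differ on a set of some mass $\rho'$, where their reward probabilities differ by a fixed amount $t$. On that set $\max(p,q)\in[1/2,1]$, so $D_2\ge2t^2$ and $D_4\le16t^4$. Thus
$$\mathbb E_\mu D_4\le16\rho't^4\le(4/\rho')\,(\mathbb E_\mu D_2)^2. \tag{12}$$

**The term $B$.** Take one state and two kernels, with mean rewards $\pm\eta$, where $\eta=3/\sqrt T$. By Hoeffding's inequality, an online majority vote errs with probability below $0.02$. An emulator with error $1/10$ forces the two dataset laws to be at least $0.76$ apart in total variation. Their KL divergence is at most $cN\eta^2$. Pinsker's inequality gives $N\ge cB$.

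**The term involving $d$.** Set
$$M:=\lfloor e^d\rfloor-1,\quad h:=\lfloor H/2\rfloor,\quad\rho:=\max\Big\{\frac8\kappa,\frac{160}m\Big\},\quad\eta^2:=\frac1h\sqrt{\frac{160}{m\rho}}.$$
Then $\rho\le1$ and $h\eta^2\le1$.

With probability $\rho$ the state is uniform on $\{-1,1\}^M$, and otherwise it is the zero vector. Under kernel $0$, all mean rewards vanish. Under kernel $\theta\in[M]$, the mean reward is $\eta s_\theta$. Any two kernels differ on mass at least $\rho/2$, so (12) verifies the kurtosis condition.

In each episode, let $A$ and $A'$ be the sums of the first $h$ and the next $h$ rewards. The statistic $\mathbf 1\{s\ne0\}AA'/h$ has mean zero under kernel $0$ and mean $\rho h\eta^2$ under every other kernel. Its second moment is at most $\rho(1+h\eta^2)^2\le4\rho$.

The pipeline tests whether $\theta=0$ by comparing the average of this statistic with $\rho h\eta^2/2$. By Chebyshev's inequality, it errs with probability at most $16/(m\rho h^2\eta^4)=1/10$.

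An emulator would therefore separate the dataset law under kernel $0$ from the uniform mixture of the other laws by $0.6$ in total variation. This requires their $\chi^2$ divergence to exceed one.

The likelihood ratios against kernel $0$ are $\Lambda_\theta=\prod_{n\le N}(1+\eta r_ns_{n,\theta})$. They satisfy $\mathbb E_0\Lambda_\theta\Lambda_{\theta'}=1$ for $\theta\ne\theta'$, and $\mathbb E_0\Lambda_\theta^2=(1+\rho\eta^2)^N$. Thus $\chi^2\le e^{N\rho\eta^2}/M$, and so
$$N\ge\frac{\log M}{\rho\eta^2}\ge c\,dH\sqrt{m\min(\kappa,m)}\ge c\,d\min\{\sqrt{\kappa HB},B\}.$$
The larger of the two lower bounds is at least half their sum. ∎

### A.4 Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3.** The upper bound was proved in A.3. For the lower bound, keep $m$ and $T$, and set
$$\eta^2:=10^4/T,\qquad N:=\lfloor d/(2\eta^2)\rfloor,\qquad L:=\lceil100\,d^2T^2\rceil,\qquad M:=\lfloor e^d\rfloor.$$
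We show that $N\asymp dB$ transitions do not suffice.

The state is uniform on $[L]$. A sign vector $\chi\in\{-1,1\}^L$ defines the kernel with mean reward $\eta\chi(s)$. Draw the class $\chi_1,\dots,\chi_M$ independently and uniformly. Except with probability $M^2e^{-L/8}\le1/2$, every pair differs on at least $L/4$ states. In that case, (12) gives kurtosis at most $16$.

*A property of real transcripts.* Summarise a transcript by $o=(s_k,A_k)_{k\le m}$, where $s_k$ is the state and $A_k$ the reward sum of episode $k$. The set $\Omega$ of summaries has size $(L(H+1))^m$. Let $E(\chi)$ be the set of summaries whose states are distinct and which satisfy
$$\sum_kA_k^2\le\tfrac98T,\qquad\sum_k\chi(s_k)A_k\ge\tfrac78\eta T.$$

Under kernel $\chi$, a state repeats with probability at most $m^2/L\le0.01$. For large $c_0$ we have $H\eta^2\le1/16$, so $\mathbb EA_k^2\le17H/16$ and $\mathbb EA_k^4\le cH^2$. By Chebyshev's inequality, the first displayed condition fails with probability at most $c/m$. The second fails with probability at most $64/10^4$.

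Hence $E(\chi)$ has probability at least $0.9$. A successful simulator must produce a summary in $E(\chi_\theta)$ with probability at least $0.8$ under every kernel $\theta$.

*No simulator has this property.* Let $\mathbb E_0$ refer to data with zero mean rewards. Put $\Lambda_\chi:=\prod_{n\le N}(1+\eta r_n\chi(s_n))$, so that $\mathbb E_0\Lambda_\chi^2\le e^{d/2}$. The success probability of any simulator, averaged over $\theta$, is at most
$$\mathsf p:=\mathbb E_0\max_{o\in\Omega}\frac1M\sum_\theta\Lambda_{\chi_\theta}\mathbf 1\{o\in E(\chi_\theta)\}.$$

For fixed data, the summands are independent and identically distributed over the draw of the class. Massart's lemma bounds the expected maximum of $|\Omega|$ Rademacher sums by $\sqrt{2\log|\Omega|}$ times the largest Euclidean norm of their coefficients. Combining it with symmetrisation and Jensen's inequality gives
$$\mathbb E_{\rm class}\,\mathsf p\le\mathbb E_0\max_o\mathbb E_\chi\big[\Lambda_\chi\mathbf 1\{o\in E(\chi)\}\big]+2\sqrt{\frac{2e^{d/2}\log|\Omega|}M}.$$
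Since $d\ge c_0\log B$, the last term is at most $0.05$ for large $c_0$.

Datasets with a repeated state contribute at most $N^2/L\le0.01$ to the first term. On every other dataset, $\Lambda_\chi$ is a probability density in $\chi$. Under that density, the coordinates of $\chi$ are independent and have means of absolute value at most $\eta$.

Fix $o$ with distinct states and $\sum_kA_k^2\le9T/8$. The sum $\sum_k\chi(s_k)A_k$ then has variance at most $9T/8$ and mean at most
$$\eta\sum_k|A_k|\le\eta T\sqrt{9/(8H)}\le\tfrac34\eta T,$$
where we used $H\ge2$. By Chebyshev's inequality, it reaches $\frac78\eta T$ with probability at most $72/10^4$.

Thus $\mathbb E_{\rm class}\,\mathsf p\le0.1$, and $\mathsf p\ge0.8$ has probability at most $1/8$. Some class therefore has both kurtosis at most $16$ and $\mathsf p<0.8$. No simulator succeeds on this class. ∎

**Proof of Proposition 2.** In all three parts, let $\hat P$ have zero mean rewards.

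1. Use the one-state instance of A.3 with $\eta=T^{-1/2}$. Then $HB\mathcal J\le cH/B\to0$. Let $F$ be the standard normal distribution function. The online majority vote is correct with probability tending to $F(1)$. Offline, majority vote is the optimal test, and its success probability is at most $F(\sqrt{1-\alpha})+o(1)$. The gap lower-bounds the emulation error under one of the two kernels.

2. In the second instance of A.3, (12) gives $\mathcal J\le\rho\eta^4=160/(mh^2)\le c/(HB)$, whatever the value of $M$. For any $N$, emulation fails once $M$ is large enough.

3. Use the instance of Theorem 3 with $H=2$ and $d=c_0\log B$, and let the decision be the summary $o$. Then $HB\mathcal J=O(1/B)$ and $\log K=O(B\log B)$. The proof above rules out emulation with $N\asymp B\log B$ transitions, which exceeds $3B$ for large $B$. ∎

### A.5 Extension to Policies Outside the Support of the Data

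Condition (1) excludes, for example, deterministic policies when the logged actions have a density. For Gaussian world models, it can be replaced by coverage of a function space of any dimension.

**Theorem 4.** *In the setting of Section 5.2, suppose $b$ belongs to a known linear space $\mathcal F$ of $\mu$-square-integrable functions. Suppose that, for some $C\ge1$, every policy of the pipeline satisfies*
$$\int|g|^2d\hat\nu^\pi\le C\int|g|^2d\mu\qquad\text{for all }g\in\mathcal F.$$
*Then $N\ge(1+2\alpha)mC$ transitions give emulation error at most*
$$c\left[\frac{m\log^3K}{\alpha^5}\Big(H\sup_\pi\int|b|^4d\hat\nu^\pi+C^2\int|b|^4d\mu\Big)\right]^{1/4}+e^{-\alpha^2mC/5}.$$

*Proof.* Run Algorithm 1 with $B=mC$, constant weights $w_k=(1+\alpha)C$, and the correction defined below. Let $\xi$ be a sufficiently large multiple of the expression in round brackets. The block intensity has mass at most $2C$, and $j\le c|b|^4$. The first two parts of the proof of Lemma 3 therefore show that the episode and the block are $\xi$-linear.

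For $g\in\mathcal F$, put $\tilde g(x,y):=g(x)^\top\Sigma(x)^{-1/2}(y-\hat F(x))$. By the coverage assumption, the functional $\tilde g\mapsto\mathbb E_Q[R\sum_t\tilde g(z_t)]$ has norm at most $\sqrt{C\,\mathbb E_QR^2}$ in $L^2(\mu\otimes\hat P)$. Let $\phi_R$ represent it on the closure of these functions, and define
$$\mathcal TR:=\frac1{(1+\alpha)C}\sum_{z\in\text{block}}\phi_R(z).$$
Since $\hat P\phi_R=0$, the first inequality in (6) follows as before.

For the second, the contributions of $\tilde b$ cancel, leaving
$$\mathbb E_{Q'}[S'\,\mathcal TR]-\mathbb E_Q[SR]=\int(\delta-\tilde b)\phi_R\,d(\mu\otimes\hat P)-\mathbb E_Q\Big[R\sum_t(\delta-\tilde b)(z_t)\Big].$$
By Cauchy–Schwarz, it suffices to show that $\hat P[(\delta-\tilde b)^2]\le c|b|^4$ at every $x$.

If $|b|>1$, this follows from $|\delta|\le2$. If $|b|\le1$, the likelihood ratio $\Lambda=e^{\tilde b-|b|^2/2}$ satisfies
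$$\hat P[(\Lambda-1-\tilde b)^2]=e^{|b|^2}-1-|b|^2\le|b|^4.$$
Moreover, $\Lambda-1-\delta$ is the centred version of $(\Lambda-2)_+$, so its second moment is at most $\hat P[(\Lambda-1)^4]\le c|b|^4$.

Thus (6) holds and Lemma 4 applies. The proof of Theorem 1 now goes through with $\sum_k\xi_k\le m\xi$. ∎
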